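# The limits of decoupling: Worst-case round complexity of contraction-based algorithms for the rank-one approximation of higher-order tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating methods for the best rank-one approximation of a $d$th-order tensor update the factors one after another. Decoupling algorithms, such as the higher-order self-consistent field (HOSCF) iteration, update all factors from one batch of independent contractions. We determine how many sequential steps this can save in the worst case. Our model allows $W$ exact linear measurements of a real $I\times\cdots\times I$ tensor per round, with unlimited computation between rounds. For fixed $d\ge3$, fixed $T$ and $I\to\infty$, we show that $T$ updates of the higher-order power method (HOPM) from a given start cannot always be matched, even within a constant factor, by $T-1$ rounds of $I^{o(1)}$ vector-valued contractions. For $d\ge4$, the same holds for the alternating singular value decomposition and matrix-valued contractions. We then prove that meeting the fixed-point condition of HOSCF within a factor $\kappa$ takes $\Theta(\log_\kappa N/\log_I W)$ rounds, where $N=I^d$, provided that $\ln N\le\kappa\le I^c$ and $d^2I^2\le W\le N^c$ for a small absolute constant $c$. Finally, for every $I\ge2$, matching two sweeps of HOPM can require $\Omega(d/\ln(dIW))$ rounds.

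## 1. Introduction

Low-rank approximation is a basic tool for the analysis of multiway data [1]. Its simplest case, the best rank-one approximation, amounts to maximizing a multilinear form over a product of spheres. This problem is NP-hard [2], and in practice it is solved by local iterations whose main cost is the tensor-times-vector chain (TTVc).

The standard iterations are the higher-order power method (HOPM) [3], which updates one factor at a time, and the alternating singular value decomposition (ASVD) [3, 4], which updates two. In both, each TTVc must wait for the previous one. Xiao, Li and Yang [5] identified this dependence as an obstacle to parallel computation and asked for *decoupling algorithms*, in which all TTVc operations of an iteration are independent. They observed that the Jacobi forms of HOPM and ASVD, and the generalized Rayleigh quotient iteration (G­RQI) [6], often fail. They then rewrote the problem as an eigenvector-dependent nonlinear eigenvalue problem (NEPv), proposed HOSCF to solve it, and proved local convergence under a gap condition.

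The question behind that work is whether some algorithm can always do in a few parallel rounds what a sweep does in $d$ dependent steps. A related task does admit such a saving. Sampling an index of a nonnegative tensor, which is normally done mode by mode, needs only $\widetilde O(d^{2/3})$ rounds of contractions [7].

The closest lower bounds that we know concern planted low-rank signals. Simchowitz, El Alaoui and Recht [8] bounded the number of matrix-vector products needed for principal component analysis. Kacham and Woodruff [9] proved a nearly logarithmic bound on the rounds of general linear measurements needed for matrix recovery. The recent work [10] counts vector queries for recovering a spike in a tensor. These results do not compare coupled with decoupled updates, and they do not bound the cost of finding an arbitrary local solution.

In this paper, we answer the question in the negative for all algorithms that access the tensor by linear measurements. Let the tensor have $N=I^d$ entries, and allow $W$ measurements per round.

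- For fixed $d$ and $T$, an integer $1\le k\le d-2$, and $I^k\le W\le I^{k+o(1)}$ with $I\to\infty$, matching $T$ HOPM updates from a given start takes exactly $\lceil T/k\rceil$ rounds in the worst case (Theorem 1). In particular, computing all $d$ vector-valued TTVc operations at once does not save a single round.
- Finding *any* point that meets the HOSCF fixed-point condition within a factor $\kappa$ takes $\Theta(\log_\kappa N/\log_I W)$ rounds, for $\ln N\le\kappa\le I^c$ and $d^2I^2\le W\le N^c$ (Theorems 2 and 3). This range requires a large order and a much larger mode size. The optimal algorithm is a coupled one.
- For every mode size, including $I=2$, there are tensors on which two HOPM sweeps reach 90% of the optimal value, while exceeding the fraction $N^{-1/3}$ takes $\Omega(d/\ln(dIW))$ rounds (Theorem 4).

Our hard tensors contain a hidden chain, a classical device in oracle complexity [11, 12]. The usual chains use functions that are locally independent of the undiscovered directions, which a multilinear form cannot be. We hide the chain under Gaussian noise instead. The noise must let the alternating methods pass (Theorems 1 and 4), or must create no accessible solutions of its own (Theorem 3). Tracking partial information about a planted vector is an idea from [8, 9], and our prefix weights resemble the LeadingOnes function of parallel black-box search [13].

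Section 2 fixes the notation and the model. Section 3 proves the optimality of HOPM and ASVD. Section 4 gives the upper bound for the NEPv, and Section 5 gives the lower bounds for growing order. Section 6 concludes.

## 2. Preliminaries

Let $\mathcal A\in\mathbb R^{I\times\cdots\times I}$ have order $d\ge3$. We identify it with a vector in $\mathbb R^N$. For a tuple $u=(u^{(1)},\dots,u^{(d)})$ of unit vectors, put
$$
v(u)=u^{(1)}\circ\cdots\circ u^{(d)},\qquad \lambda(u)=\langle\mathcal A,v(u)\rangle,\qquad \|\mathcal A\|=\max_u|\lambda(u)|.
$$
A maximizer gives the best rank-one approximation $\lambda(u)v(u)$. For any integer $t$, "mode $t$" means the mode congruent to $t$ modulo $d$. The identity matrix is written $\mathrm{Id}$.

An update of HOPM contracts $\mathcal A$ with all factors but one and normalizes the result, visiting the modes $1,2,3,\dots$ in turn. An update of ASVD contracts with all factors but two and takes a leading singular pair. We let ASVD visit the pairs $(1,2),(3,4),\dots$ in turn.

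Let $A_{m,n}(u)$ be the matrix obtained by contracting all modes except $m$ and $n$. Following [5], $J(u)$ is the symmetric block matrix with zero diagonal blocks and off-diagonal blocks $A_{m,n}(u)/(d-1)$. HOSCF replaces $u$ by the normalized blocks of an eigenvector of $J(u)$ whose eigenvalue has largest magnitude. Since $\sum_{m\ne n}\|y_m\|\|y_n\|\le(d-1)\sum_n\|y_n\|^2$, we have
$$
\frac1{d-1}\max_{m<n}\|A_{m,n}(u)\|\le\|J(u)\|\le\max_{m<n}\|A_{m,n}(u)\|\le\|\mathcal A\|. \tag{2.1}
$$
We call $u$ **$\kappa$-self-consistent** if
$$
\|J(u)\|\le\kappa|\lambda(u)|. \tag{2.2}
$$
This is a weak requirement. Every fixed point of HOSCF satisfies it with $\kappa=1$, because a vector with blocks parallel to the $u^{(n)}$ has Rayleigh quotient at most $|\lambda(u)|$ in magnitude. So does every local maximizer of $|\lambda|$, by (2.1), because local maxima of a bilinear form on two spheres are global. Every $u$ with $|\lambda(u)|\ge\|\mathcal A\|/\kappa$ satisfies (2.2) as well.

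A *measurement* is the exact number $\langle\mathcal B,\mathcal A\rangle$ for an arbitrary tensor $\mathcal B$. An **$(R,W)$-algorithm** makes $R$ rounds of at most $W$ measurements and then outputs a tuple $u$. The measurements of a round, and the output, are arbitrary measurable functions of the earlier answers and a random seed.

A TTVc that leaves $k$ modes free consists of $I^k$ measurements. Hence an iteration of Jacobi-HOPM is one round with $W=dI$. An iteration of Jacobi-ASVD, GRQI or HOSCF is one round with $W\le d^2I^2$.

Our lower bounds use random tensors, so we may fix the seed of the algorithm. We also discard measurements that depend linearly on earlier ones. Two facts will be used.

**(F1)** If $\mathcal A$ is Gaussian, then its law given the answers so far is obtained by conditioning on the corresponding linear equations, as if they had been chosen in advance. This follows by induction, since the measurements of each round are determined by the earlier answers.

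**(F2)** If $\mathcal G$ has order at most $d$, mode size $I$ and independent $\mathcal N(0,1)$ entries, then $\|\mathcal G\|\le C\sqrt{dI\ln d+\ln(2/p)}$ with probability at least $1-p$, where $C$ is absolute [14].

## 3. Round optimality of HOPM and ASVD

One TTVc that leaves the next $k$ modes free determines the next $k$ updates of HOPM. Thus $T$ updates can always be carried out in $\lceil T/k\rceil$ rounds with $W=I^k$. Theorem 1 shows that this cannot be improved.

**Theorem 1.** *Fix $d\ge3$, $T\ge1$ and $\rho\in(0,1)$. For every $I$ and every initial guess, there is a random tensor $\mathcal A$ for which each of the following holds with probability $1-o(1)$ as $I\to\infty$.*

*(i) After $T$ updates, HOPM has $|\lambda(u)|\ge(1-\rho)\|\mathcal A\|$. If $T$ is even, the same is true of ASVD after $T/2$ updates.*

*(ii) If $R$ and $\alpha$ are fixed, $1\le\alpha<d-1$ and $R\alpha<T$, then the output of any $(R,I^\alpha)$-algorithm has $|\lambda(u)|\le\rho\|\mathcal A\|$. The algorithm may know the initial guess and the law of $\mathcal A$.*

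**Proof.** Let $a_{1-d},\dots,a_0$ be the initial factors. Let $a_1,\dots,a_T$ be independent with law $\mathcal N(0,I^{-1}\mathrm{Id})$. Let $v_t$ be the outer product of $a_{t-d+1},\dots,a_t$, with $a_j$ placed in mode $j$. Define
$$
\mathcal A=\sum_{t=1}^Tw^tv_t+\tau\mathcal G,\qquad \tau=\frac1{\sqrt I\ln I}, \tag{3.1}
$$
where $\mathcal G$ is an independent standard Gaussian tensor and $w=w(d,T,\rho)$ is a large constant.

With probability $1-o(1)$, each $a_t$ with $t\ge1$ has norm $1+o(1)$ and inner product $o(1)$ with every other $a_j$, and $\tau\|\mathcal G\|=o(1)$ by (F2). Then
$$
\|\mathcal A\|=(1+O(1/w))\,w^T. \tag{3.2}
$$
The constants in $O(\cdot)$ depend only on $d$ and $T$.

*Proof of (i).* Let $u_j$ be the $j$th factor produced, with $u_j=a_j$ for $j\le0$. We show by induction that
$$
|\langle u_j,a_j\rangle|\ge1-O(1/w),\qquad \langle u_j,a_i\rangle=o(1)\quad\text{for } i>j,\ i\equiv j \pmod d. \tag{3.3}
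$$
Suppose that $u_{t+1},\dots,u_{t+k}$ are computed next, where $k=1$ or $2$. Let $B$ be the vector or matrix obtained by contracting $\mathcal A$ with $u_{t+k-d+1},\dots,u_t$.

The term $t+k$ of (3.1) contributes $\pm(1+O(1/w))w^{t+k}a_{t+1}\circ\cdots\circ a_{t+k}$ to $B$. The earlier terms have total norm $O(w^{t+k-1})$. In each later term, mode $t+k+1$ carries some $a_i$ with $i\ge t+k+1$, and this is paired with $u_{t+k+1-d}$. By (3.3), these terms contribute $o(1)$, and so does the noise.

The new factors maximize the form $B$, so the first part of (3.3) follows. Each new $u_j$ is a normalized contraction of $B$. It is therefore within $o(1)$ of a combination, with bounded coefficients, of the $a_i$ with $i\le j$ and $i\equiv j$. This gives the second part. After the last update, $|\lambda(u)|=\|B\|\ge(1-O(1/w))w^T$, and (3.2) proves (i).

*Proof of (ii).* Orthonormalize all measurements in the order in which they are made. Let $L_r$ have the measurements of round $r$ as its rows. By (F1), the answer is
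$$
y_r=L_r\sum_{t=1}^Tw^tv_t+\tau\xi_r, \tag{3.4}
$$
where $\xi_r$ is standard Gaussian and independent of the $a_t$ and of the earlier answers.

Choose $\beta>\alpha$ with $R\beta<T$. Put $x_r=r\beta$ and $p_r=\lfloor x_r\rfloor+1$. Then
$$
1=p_0<p_1<\dots<p_R\le T,\qquad -1\le x_r-p_r<0 .
$$
Define an *ideal experiment* by omitting the terms $t>p_r$ from (3.4) in round $r$. We analyze this experiment first.

Let $\mathcal F_r$ be generated by $y_1,\dots,y_r$ and the $a_t$ with $t<p_r$. Let $\mathcal H_r$ be generated by the same variables without $y_r$. The answers before round $r$ do not involve $a_{p_r}$. Given $\mathcal H_r$, observing $y_r$ is equivalent to observing $M_ra_{p_r}+\xi_r$, where $M_r$ is the $\mathcal H_r$-measurable matrix of the linear map
$$
a_{p_r}\mapsto w^{p_r}L_rv_{p_r}/\tau .
$$
Consequently, given $\mathcal F_r$, the vectors $a_t$ with $t\ge p_r$ are independent, and those with $t>p_r$ keep their original law. The vector $a_{p_r}$ is Gaussian, with some mean $m_r$ and covariance $(I\cdot\mathrm{Id}+M_r^TM_r)^{-1}\preceq I^{-1}\mathrm{Id}$. We set $m_0=0$. The law of total variance gives
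$$
\mathbb E[\|m_r\|^2\mid\mathcal H_r]
=1-\operatorname{tr}(I\cdot\mathrm{Id}+M_r^TM_r)^{-1}
\le\frac{\|M_r\|_F^2}{I^2}
=\frac{w^{2p_r}}{I\tau^2}\,\mathbb E[\|L_rv_{p_r}\|^2\mid\mathcal H_r]. \tag{3.5}
$$

Let $E_r\in\mathcal F_r$ be the event that $\|m_r\|^2\le I^{x_r-p_r}$ and $\|a_t\|\le2$ for all $t<p_r$. We show by induction that $\mathbb P(E_r)=1-o(1)$. The event $E_0$ is certain.

On $E_r$, the conditional second-moment matrix of $a_{p_r}$ has norm at most $2I^{x_r-p_r}$. That of $v_t$ is the Kronecker product of those of its factors. Distinguishing whether or not $a_{p_r}$ is one of these factors, we obtain
$$
\big\|\mathbb E[v_tv_t^T\mid\mathcal F_r]\big\|\le4^d\big(I^{x_r-t}+I^{-d}\big)\qquad(t\ge p_r).
$$
Fix $0<\varepsilon<\min(\beta-\alpha,\,d-1-\alpha)$. The matrix $L_r$ is $\mathcal F_{r-1}$-measurable and has at most $I^\alpha$ unit rows. Hence, on $E_{r-1}$ and for large $I$,
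$$
\tau^{-2}\,\mathbb E[\|L_rv_t\|^2\mid\mathcal F_{r-1}]\le I^{-\varepsilon}\big(I^{1+x_r-t}+1\big)\qquad(t\ge p_r). \tag{3.6}
$$
Take $t=p_r$. Then (3.5) yields $\mathbb E[\|m_r\|^2\mathbf 1_{E_{r-1}}]\le2w^{2T}I^{-\varepsilon}I^{x_r-p_r}$, and Markov's inequality completes the induction.

For $t>p_r$, the right side of (3.6) is at most $2I^{-\varepsilon}$. Given the $a_t$ and a common history, the real and ideal laws of $y_r$ have total variation distance at most $\tau^{-1}\sum_{t>p_r}w^t\|L_rv_t\|$. This quantity tends to zero in probability in the ideal experiment. Coupling round by round, we can make the two experiments agree with probability $1-o(1)$.

Finally, let $z$ be the output factor in mode $T$. In the ideal experiment, on $E_R$,
$$
\mathbb E[\langle z,a_T\rangle^2\mid\mathcal F_R]\le2I^{x_R-p_R}=o(1).
$$
So in the real experiment, $|\lambda(u)|\le\sum_{t<T}w^t+o(1)=O(w^{T-1})$ with probability $1-o(1)$. Now (3.2) proves (ii). $\square$

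If $1\le k\le d-2$ and $R<T/k$, we may take $\alpha$ slightly larger than $k$. The count $\lceil T/k\rceil$ is therefore exact for $I^k\le W\le I^{k+o(1)}$. For $k=2$ and $d\ge4$, this says that computing all $\binom d2$ blocks of $J$ in every round guarantees no saving over ASVD, which computes one.

## 4. A coupled algorithm for the NEPv

Theorem 1 compares algorithms with a run from a given start. We now drop that comparison and ask only for a solution of (2.2).

### 4.1. The algorithm

We use the maximum block improvement rule [15] on pairs of modes; see also [4].

> **Algorithm 1: Greedy ASVD.**
>
> **Input:** a tensor $\mathcal A\ne0$ and a tolerance $\kappa>1$.
>
> 1. Draw $u^{(1)},\dots,u^{(d)}$ independently and uniformly from the unit sphere.
> 2. Find a pair $m<n$ that maximizes $\|A_{m,n}(u)\|$.
> 3. If $\|A_{m,n}(u)\|\le\kappa|\lambda(u)|$, return $u$.
> 4. Replace $u^{(m)},u^{(n)}$ by a leading singular pair of $A_{m,n}(u)$, and go to line 2.

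By (2.1), the output is $\kappa$-self-consistent.

### 4.2. Round complexity

**Theorem 2.** *Let $I\ge d$, $d^2I^2\le W\le N$ and $\kappa>1$. For every $\mathcal A\ne0$, with probability at least $0.9$, Algorithm 1 can be completed in $1+C\log_\kappa N/\log_IW$ rounds of $W$ measurements. Here $C$ is absolute.*

**Proof.** Let $\mathcal B_j$ be $\mathcal A$ contracted with the first $j$ initial factors. Let $z$ be the first factor of a maximizer for $\mathcal B_{j-1}$. Contracting $\mathcal B_{j-1}$ with the other factors of that maximizer gives $\pm\|\mathcal B_{j-1}\|z$. Hence
$$
\|\mathcal B_j\|\ge\|\mathcal B_{j-1}\|\,|\langle u^{(j)},z\rangle| .
$$
Since $\mathbb P(|\langle u^{(j)},z\rangle|\le x)\le x\sqrt I$, the initial guess satisfies
$$
\mathbb E\ln\frac{\|\mathcal A\|}{|\lambda(u)|}\le d\Big(1+\tfrac12\ln I\Big)\le2\ln N .
$$
Each update multiplies $|\lambda|$ by more than $\kappa$. By Markov's inequality, there are at most $20\log_\kappa N$ updates with probability at least $0.9$.

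Put $k=\lfloor\ln W/(2\ln(dI))\rfloor$, so that $\max(1,\tfrac18\log_IW)\le k\le d/2$. In each round, compute every TTVc at the current $u$ that leaves $2k$ modes free. This takes at most $(dI)^{2k}\le W$ measurements. Before each of the next $k$ passes through line 2, at most $2k-2$ factors have changed. All blocks needed in these passes are therefore available. $\square$

## 5. Lower bound analysis

For long chains the weights span an exponential range, so the noise must grow along the chain. Its covariance then depends on the hidden data. Our first lemma handles this situation. The second describes the self-consistent points of a particular random tensor.

**Lemma 1.** *Let $s_1,\dots,s_T$ be independent random variables. Let $\mu_t\in\mathbb R^N$ and $0\prec\Sigma_0\preceq\dots\preceq\Sigma_T$ be such that $(\mu_t,\Sigma_t)$ depends only on $s_{\le t}=(s_1,\dots,s_t)$. Given $s$, let $\mathcal A\sim\mathcal N(\mu_T,\Sigma_T)$. Put*
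$$
D_t=\Sigma_T-\Sigma_t+(\mu_T-\mu_t)(\mu_T-\mu_t)^T .
$$
*Suppose that $R,k\ge1$, $(R+1)k\le T$, and*
$$
\mathbb E[D_{t+k}\mid s_{\le t}]\preceq\eta\Sigma_t\quad(0\le t\le T-k),\qquad \eta\le c_0(RW)^{-6}, \tag{5.1}
$$
*where $c_0$ is a small absolute constant. Then, with probability at least $0.95$, the output $v=v(u)$ of any $(R,W)$-algorithm satisfies*
$$
v^TD_{(R+1)k}\,v\le\tfrac12\,v^T\Sigma_{Rk}\,v. \tag{5.2}
$$

**Proof.** Put $M=RW$. We may take $\eta=c_0M^{-6}$. Here let $L_r$ contain *all* measurements of rounds $1,\dots,r$, and let $y_r$ contain all their answers. Thus $L_r$ is a function of $y_{r-1}$. Write $f_t(y_r)$ for the density of $\mathcal N(L_r\mu_t,L_r\Sigma_tL_r^T)$ at $y_r$, with $f_t(y_0)=1$.

By (F1), given $s$ and $y_{r-1}$, the new answers have density $f_T(y_r)/f_T(y_{r-1})$. In the *ideal experiment*, we draw them from $f_{rk}(y_r)/f_{rk}(y_{r-1})$ instead. There, $(s_{\le rk},y_r)$ is independent of the remaining $s_j$.

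Let $\delta=100\eta M^2\le1$. Let $F_r$ be the event
$$
\operatorname{tr}\big[(L_r\Sigma_{(r-1)k}L_r^T)^{-1}L_rD_{rk}L_r^T\big]\le\delta ,
$$
which is determined by $s$ and $y_{r-1}$. In the ideal experiment the trace has mean at most $\eta M$, by (5.1). So some $F_r$ fails with probability at most $0.01$.

In the real experiment, put
$$
X_r=(y_r-L_r\mu_T)^T(L_r\Sigma_TL_r^T)^{-1}(y_r-L_r\mu_T).
$$
By (F1), each increment $X_r-X_{r-1}$ is conditionally chi-squared with at most $W$ degrees of freedom. Thus all $X_r\le100M$ with probability at least $0.99$.

We now compare the densities on $F_r$. Fix $j\in\{r-1,r\}$ and $t=rk$. Write $C_t=L_j\Sigma_tL_j^T$, $C_T=L_j\Sigma_TL_j^T$ and $e=L_j(\mu_T-\mu_t)$. On $F_r$,
$$
C_t\preceq C_T\preceq(1+\delta)C_t,\qquad e^TC_t^{-1}e\le\delta .
$$
The two log-determinants differ by at most $M\delta$. The two quadratic forms in the exponents differ by at most $\delta X_j+2\sqrt{2\delta X_j}+\delta$. Therefore
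$$
\big|\ln f_t(y_j)-\ln f_T(y_j)\big|\le2\sqrt\delta\,(M+X_j).
$$
If also $X_r\le100M$, the ideal conditional density in round $r$ is at least $1-404\sqrt\delta M$ times the real one.

Run both experiments with the same $s$, and couple the answers maximally as long as they agree. Given a real answer, the chance of disagreement is the positive part of one minus the ratio of ideal to real density. The total probability of disagreement is thus at most
$$
0.01+0.01+404R\sqrt\delta M\le0.02+4040\sqrt{c_0}\le0.03 .
$$
In the ideal experiment, (5.1) with $t=Rk$ and Markov's inequality show that (5.2) fails with probability at most $2\eta\le0.01$. $\square$

### 5.1. Self-consistent points

Let $c>0$ be a sufficiently small absolute constant. In this subsection we assume
$$
\ln N\le\kappa\le I^c,\qquad d^2I^2\le W\le N^c. \tag{5.3}
$$
Then $2/c\le d\le\kappa$ and $I\ge\kappa^{1/c}$, so $d$, $\kappa$ and $I$ are all large. Put
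$$
q=\lfloor\sqrt I\rfloor,\qquad \theta=q^{-1/2},\qquad h=d-1,\qquad w=\kappa^5,
$$
and let $T$ be the largest integer with $w^{2T}\le q^{h/4}$. We have
$$
q\ge I^{0.45},\qquad w^2\le q^{1/4},\qquad \tfrac1{100}\log_\kappa N\le T\le\kappa. \tag{5.4}
$$

Partition $\{1,\dots,I\}$ into sets $S_1,\dots,S_q$, each with at least $q$ elements. Draw $s_1,\dots,s_T$ independently and uniformly from $\{1,\dots,q\}$. For $t\ge1$, let $\Pi_t$ be the diagonal projector on $\mathbb R^N$ that keeps the entries whose index in mode $t$ lies in $S_{s_t}$. For $t\le0$, let $\Pi_t=\mathrm{Id}$. With the empty product equal to $\mathrm{Id}$, define
$$
K_t=w^{2t}\sum_{\ell=0}^h\theta^{h-\ell}\,\Pi_{t-\ell+1}\cdots\Pi_t,\qquad \Sigma_t=\mathrm{Id}+\sum_{j=0}^tK_j. \tag{5.5}
$$
Given $s$, let $\mathcal A\sim\mathcal N(0,\Sigma_T)$. Its entries are then independent, and their variance is large when their indices follow a stretch of $s$. The terms with $\ell<h$ prevent an algorithm from switching off the noise by violating an old symbol on purpose.

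Put
$$
\phi_t(u)=v(u)^TK_tv(u),\qquad \Phi(u)=\max_{0\le t<T}\phi_t(u).
$$
Note that $\Phi\ge\phi_0\ge1$.

**Lemma 2.** *Under (5.3), for every $s$, the following holds with probability at least $0.99$: every $\kappa$-self-consistent tuple $u$ satisfies $\phi_T(u)>T\Phi(u)$.*

**Proof.** Fix $u$. The variance of $\lambda(u)$ is $\sigma(u)^2=1+\sum_{t\le T}\phi_t(u)$. With $\Lambda=5dI\ln N\le5\kappa^2I$, we have
$$
|\lambda(u)|\le2\sqrt\Lambda\,\sigma(u) \tag{5.6}
$$
except with probability $2e^{-2\Lambda}$.

Next fix $t<T$, and put $\pi_\ell=\|\Pi_{t-\ell+1}\cdots\Pi_tv(u)\|^2$. Form $u'$ from $u$ by placing a coordinate vector $e_i$ with $i\in S_{s_{t+1}}$ in mode $t+1$, and any coordinate vector $e_j$ in mode $t+2$. For $\ell\le h-1=d-2$, the number $\pi_\ell$ does not involve these two modes. Since $\pi_h\le\pi_{h-1}$,
$$
\phi_{t+1}(u')\ge w^{2t+2}\sum_{\ell=0}^{h-1}\theta^{h-\ell-1}\pi_\ell\ge\frac{w^2}{1+\theta}\,\phi_t(u)\ge\frac{w^2}2\,\phi_t(u).
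$$
The numbers $\lambda(u')$ are entries of the block for modes $t+1$ and $t+2$. They involve disjoint sets of entries of $\mathcal A$. Hence this block has a $q\times I$ submatrix of independent centered Gaussians, each of variance at least $w^2\phi_t(u)/2$.

The squared spectral norm of this submatrix is at least $1/q$ times its squared Frobenius norm. The bound $\mathbb P(\chi_n^2\le n/2)\le e^{-n/16}$, applied for every $t<T$, gives
$$
\max_{m<n}\|A_{m,n}(u)\|\ge\frac w2\sqrt{I\,\Phi(u)} \tag{5.7}
$$
except with probability $Te^{-qI/16}$.

Take an $N^{-4}$-net of each sphere. Their product has at most $(3N^4)^{dI}\le e^\Lambda$ points. Also $\Sigma_T\preceq N\cdot\mathrm{Id}$, so $\|\mathcal A\|_F\le N^2$ except with probability $N^{-2}$. Since
$$
N^{-2}+2e^{-\Lambda}+Te^{\Lambda-qI/16}\le0.01,
$$
we may assume that this Frobenius bound holds, and that (5.6) and (5.7) hold on the whole net.

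Moving $u$ to a nearest net point changes each of $\lambda$, $\|A_{m,n}\|$, $\sigma$ and $\sqrt\Phi$ by at most $dN^{-2}$. As $\sigma,\Phi\ge1$, both (5.6) and (5.7) hold for every $u$ with the constant $2$ replaced by $3$.

Now suppose $\phi_T(u)\le T\Phi(u)$. Then $\sigma(u)^2\le3\kappa\Phi(u)$. Using (2.1) and $d\le\kappa$, we get
$$
|\lambda(u)|\le12\kappa^{3/2}\sqrt{I\,\Phi(u)},\qquad \|J(u)\|\ge\tfrac13\kappa^4\sqrt{I\,\Phi(u)} .
$$
Since $\kappa$ is large, (2.2) fails. $\square$

We can now match Theorem 2.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Under (5.3), on the random tensor defined by (5.5), every $(R,W)$-algorithm with*
$$
1\le R\le c\,\frac{\log_\kappa N}{\log_IW}
$$
*outputs a $\kappa$-self-consistent tuple with probability at most $0.1$. Hence, in the range (5.3), the worst-case number of rounds needed to solve (2.2) with probability $0.9$ is $\Theta(\log_\kappa N/\log_IW)$.*

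**Proof.** We verify (5.1) with $\mu_t=0$. For $i\ge1$, the projectors $\Pi_i$ are independent and have mean $q^{-1}\mathrm{Id}$. Fix $j>t\ge0$, condition on $s_{\le t}$, and consider the terms of $K_j$.

If $\ell\ge j-t$, the mean of the $\ell$th term is $(w^2/(q\theta))^{j-t}$ times the term of $K_t$ with index $\ell-(j-t)$. If $\ell<j-t$, the mean is $w^{2j}\theta^{h-\ell}q^{-\ell}\,\mathrm{Id}\preceq w^{2T}\theta^h\,\mathrm{Id}$. By (5.4) and the choice of $T$,
$$
\mathbb E[K_j\mid s_{\le t}]\preceq q^{-(j-t)/4}K_t+d\,q^{-h/4}\,\mathrm{Id}.
$$
Let $k=\lceil100\log_IW\rceil$. By (5.3), $k\le h$. Summing over $j>t+k$ gives the first inequality of (5.1), with
$$
\eta=q^{-k/4}+Td\,q^{-h/4}\le2\kappa^2W^{-11}.
$$
For small $c$, we have $(R+1)k\le202c\log_\kappa N<T$. In particular $R\le\kappa$, and so $\eta\le c_0(RW)^{-6}$.

By Lemma 1, with probability at least $0.95$ the output satisfies
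$$
\phi_T(u)\le v^TD_{(R+1)k}v\le\tfrac12v^T\Sigma_{Rk}v\le\tfrac12\big(1+T\Phi(u)\big)\le T\Phi(u).
$$
By Lemma 2, it is $\kappa$-self-consistent with probability at most $0.06$. The last assertion follows from Theorem 2. $\square$

Take $\kappa=\ln N$ and $W=d^2I^2$, and assume (5.3). Then HOSCF, and any modification that evaluates $J$ once per iteration, can need $\Omega\big(d\ln I/\ln(d\ln I)\big)$ iterations to meet (2.2). Up to a constant, updating only two factors per iteration is already optimal.

### 5.2. Tensors with small modes

Theorems 1 and 3 need a large mode size. The last theorem does not.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $I\ge2$ and $d\ge3$, some random tensor has the following properties.*

*(i) With probability at least $0.99$, two sweeps of HOPM, started with every factor equal to $b=I^{-1/2}(1,\dots,1)^T$, give $\lambda(u)\ge0.9\|\mathcal A\|$.*

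*(ii) If $1\le R\le cd/\ln(dIW)$, then the output of any $(R,W)$-algorithm has $|\lambda(u)|\le N^{-1/3}\|\mathcal A\|$ with probability at least $0.9$.*

**Proof.** Let $a_t=e_{s_t}$, where $s_1,\dots,s_d$ are independent and uniform in $\{1,\dots,I\}$. Put $w=0.99\sqrt I\ge1.4$ and
$$
\mathcal A=\sum_{t=0}^dw^t\,a_1\circ\cdots\circ a_t\circ\mathcal H_t,\qquad \mathcal H_t=\gamma_t\,b^{\circ(d-t)}+\tau\mathcal G_t .
$$
Here $\gamma_t=1$ for $t<d$ and $\gamma_d=100$. The $\mathcal G_t$ are independent standard Gaussian tensors of order $d-t$. By (F2), taking $\tau=c_1/(d\sqrt I)$ with a small absolute $c_1$ ensures that all $\tau\|\mathcal G_t\|\le0.1$ with probability at least $0.99$. The norm estimates below refer to this event.

*Proof of (i).* Put $p_t=w^t\prod_{i\le t}\langle a_i,u^{(i)}\rangle$. We show by induction that every updated factor satisfies $\langle a_i,u^{(i)}\rangle\ge0.99$, so that $p_i\ge\frac43p_{i-1}$.

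When mode $j$ is updated, the terms $t<j$ contribute a vector of norm at most $1.1\sum_{t<j}p_t\le4.4p_{j-1}$. The terms $t\ge j$ contribute a multiple $ga_j$. In the first sweep,
$$
g\ge0.9\,wp_{j-1}\sum_{t=j}^d0.99^{t-j}\gamma_t=90\,wp_{j-1}.
$$
The new factor thus makes an acute angle with $a_j$ whose sine is at most $0.04$.

In the second sweep, evaluate the $p_t$ with $u^{(j)}$ replaced by $a_j$. Then $g\ge99.9p_d-1.1\sum_{t<d}p_t\ge96p_d$, and the sine is at most $0.05(3/4)^{d-j+1}$. This completes the induction and shows that finally $p_d\ge0.99w^d$. Hence $\lambda(u)\ge96p_d\ge95w^d$, whereas $\|\mathcal A\|\le104w^d$.

*Proof of (ii).* Let $P_t$ project onto the entries whose first $t$ indices are $s_1,\dots,s_t$. In Lemma 1, take $T=d$. Let $\mu_t$ and $\Sigma_t=\tau^2\sum_{j\le t}w^{2j}P_j$ be the conditional mean and covariance of the sum of the terms $0,\dots,t$. Using the Cauchy–Schwarz inequality for the means, we have
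$$
D_t\preceq(10^4d+1)\sum_{j>t}w^{2j}P_j,\qquad \mathbb E[w^{2j}P_j\mid s_{\le t}]=0.99^{2(j-t)}w^{2t}P_t\quad(j>t).
$$
So the first inequality of (5.1) holds with $\eta=Cd^3I\cdot0.99^{2k}$. As $R\le d$, the second holds for $k=\lceil C'\ln(dIW)\rceil$. For small $c$, we have $t_*:=(R+1)k\le d/5$.

With probability at least $0.95$, (5.2) holds. It gives, for every $j>t_*$,
$$
\tau^2w^{2j}\,v^TP_jv\le v^TD_{t_*}v\le\tfrac12v^T\Sigma_{Rk}v\le\tau^2w^{2t_*} .
$$
Thus $w^j\|P_jv\|\le w^{t_*}$ for all $j$, and $|\lambda(u)|\le101(d+1)w^{d/5}$. Since $\|\mathcal A\|\ge95w^d$ and $w\ge I^{0.48}$, the ratio $|\lambda(u)|/\|\mathcal A\|$ is at most $2dN^{-0.38}$. The hypothesis on $R$ forces $d\ge1/c$, so this is at most $N^{-1/3}$. $\square$

For fixed $I$ and $\max(d,I)\le W\le N$, the bound is tight up to a constant, because two sweeps take at most $\lceil2d/\lfloor\log_IW\rfloor\rceil$ rounds.

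## 6. Conclusions

In the parameter ranges above, the dependence between the updates of HOPM and ASVD cannot be removed in the worst case. A round of $W$ linear measurements is worth about $\log_IW$ updates, which is what one obtains by leaving that many modes uncontracted. At fixed order this gives exact round counts. At large order and mode size it gives the round complexity of the fixed-point condition of HOSCF up to constants.

These results do not limit the parallelism inside a single TTVc, and they are consistent with the speedups measured in [5]. They do not cover nonlinear access to the entries, such as forming Gram matrices of unfoldings. Theorem 3 also does not cover stationary points that violate (2.2). It remains open to find the round complexity of computing arbitrary stationary points, to determine the sharp dependence on $\kappa$ below $\ln N$, and to characterize the tensors on which decoupling does save a factor of $d$.
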